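\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Forecasting Linear Dynamical Systems with Auto-regression:\\
An Elementary Proof of the Generalization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In their work on the TiDE forecaster, Das et al.\ showed that least squares on a
look-back window of length $\Theta(\log(1/\eps))$ competes with the best strictly
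stable linear dynamical system (LDS) predictor. Given $N$ samples, its excess loss is at
most $\eps+O(\log(1/\eps)\sqrt{\log(1/\delta)/N})$ with probability $1-\delta$. Their
proof calls on the theory of Rademacher complexity. We prove the same theorem from first
principles, with explicit constants. The squared loss is linear in the second-moment
matrix of the data, so uniform convergence reduces to the concentration of one sample
mean. That concentration follows from the fact that $\cosh\sqrt{u}$ lies below its
chords.
\end{abstract}

\section{Introduction}

Linear maps from a window of past values to the future are strong baselines in
time-series forecasting. To help explain this, \citet[Proposition~A.3]{das2023} proved
that a linear auto-regressive model with a logarithmic window, fitted by norm-constrained
least squares, is nearly as accurate as the best predictor from a class of stable LDSs.

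Their argument has two parts. The first truncates a geometric series. The second quotes a
Rademacher generalization bound, and most of the work sits inside that citation: the
bounded differences inequality, symmetrization, and a contraction inequality for
vector-valued predictions. In this note we show that none of these tools is needed.

Our \emph{main contributions} are the following:
\begin{itemize}
\item We give a complete proof of the theorem in about a page, for the same estimator
and with the same rate. It covers vector outputs, all bounded data distributions and all
empirical minimizers. The only named inequalities it uses are those of Cauchy--Schwarz
and Markov.
\item We make the constants explicit. We also show that the radius of the norm constraint,
written as $O(1)$ in the original, must be at least $\sqrt m$ for $m$-dimensional outputs.
\end{itemize}

\section{Background and Related Work}
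\label{sec:rwork}

The relevant work falls into three groups, one for each step of the proof.

\emph{LDS prediction.} The class of comparators comes from \citet{hazan2017}, who also
point out that a finite window is adequate under strict stability. \citet{das2023} adapt
their analysis, using the generalization bounds of \citet{bartlett2002}. This is the only
earlier proof of the theorem that we know. Our truncated predictor is the one that
Das et al.\ construct. Later analyses of auto-regression treat other problems, such as
Gaussian maximum likelihood estimation \citep{ziemann2024} and online prediction of
marginally stable systems \citep{marsden2026}.

\emph{Least squares through second moments.} Controlling the squared loss through the
second-moment matrix is a known device. \citet{greenshtein2004} use it for sparse and
$\ell_1$-constrained regression. \citet[Section~7]{foygel2013} use it for vector
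responses, and then bound a spectral norm by a covering argument that depends on the
dimension. We use the same identity with the Frobenius norm, so that the matrix can be
treated as a Euclidean vector.

\emph{Concentration of vector sums.} Lemma~\ref{lem:conc} below is a special case of
\citet[Theorem~3.5]{pinelis1994}, from which we also take the potential
$\cosh\norm{\cdot}$. Pinelis argues through second derivatives. So does
\citet{luo2019}, who writes $\cosh$ as a power series in the squared norm. Bounding a
convex function by its chord is the method of \citet{hoeffding1963} for scalars.
\citet[Lemma~6]{juskevicius2026} apply it to vectors for a wide class of test functions,
by maximizing over a disk and differentiating along its boundary, and they recover
Pinelis's inequality. Our proof of the lemma is a shortened form of this chord argument.
For $\cosh$, the power series in the squared norm makes both the maximization and the
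differentiation unnecessary.

Thus the individual ideas have precedents. What we add is their combination into a short
proof of the LDS theorem that relies on none of the results above.

\section{Problem Setting}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and $[u;v]$ for two stacked column
vectors. Matrices carry the inner product $\ip{P}{Q}=\operatorname{tr}(P^\top Q)$ and its
norm $\norm{\cdot}_F$. Logarithms are natural. We fix $c>0$ and $0\le\gamma<1$, and set
\[
K=2c+c^2+\frac{c^2}{1-\gamma},\qquad \kappa=2c^2K(K+2).
\]

\subsection{Competing with an LDS}
An example consists of a history $X=(x_1,y_1,\dots,x_{T-1},y_{T-1},x_T)$ and a target
$Y=y_T$, where $x_t\in\reals^n$ and $y_t\in\reals^m$. Vectors with index $t\le0$ are
zero. Examples follow an arbitrary distribution $\Dcal$ under which
$\norm{x_t},\norm{y_t}\le c$ for all $t$. The sample $S=\{(X_j,Y_j)\}_{j=1}^N$ consists
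of independent draws from $\Dcal$. The population and empirical losses of a predictor
$h$ are
\[
\ell_\Dcal(h)=\E\norm{h(X)-Y}^2,\qquad
\ell_S(h)=\frac1N\sum_{j=1}^N\norm{h(X_j)-Y_j}^2 .
\]

\begin{definition}[LDS predictor]
The system $\Theta=(A,B,C,D)$, started from the zero state, predicts
\[
h_\Theta(X)=y_{T-1}+(CB+D)x_T-Dx_{T-1}+\sum_{i=1}^{T-1}C(A^i-A^{i-1})Bx_{T-i}.
\]
The class $\Hcal$ consists of all $h_\Theta$ with $0\preccurlyeq A\preccurlyeq\gamma I$
and $\norm{B}_F,\norm{C}_F,\norm{D}_F\le c$. The hidden dimension is arbitrary.
\end{definition}

\section{Model}

{\bf Auto-regressive Class.} For a window length $k\ge1$ and a radius $R$, let
\[
\tilde X=[x_{T-k};\dots;x_T;y_{T-1}],\qquad f_M(X)=M\tilde X,\qquad
\hat\Hcal=\{f_M:\norm{M}_F\le R\}.
\]
\citet{das2023} take $R$ to be an unspecified constant, large enough for $\hat\Hcal$ to
contain the truncated LDS predictors. We will see that any $R\ge K+\sqrt m$ has this
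property.

\smallskip\noindent
{\bf Training.} The learner returns any minimizer $\hat h$ of $\ell_S$ over $\hat\Hcal$.
A minimizer exists by compactness.

\section{Theoretical Analysis}

\subsection{Theoretical Results}

The following is the theorem of \citet{das2023} with its constants written out.

\begin{proposition}[Generalization bound for auto-regression]
\label{prop:main}
Let $R\ge K+\sqrt m$, $k\ge1$ and $0<\delta<1$. With probability at least $1-\delta$,
every minimizer $\hat h$ satisfies
\begin{equation}
\label{eq:main}
\ell_\Dcal(\hat h)-\inf_{h\in\Hcal}\ell_\Dcal(h)\le
\kappa\gamma^k+8c^2R^2(k+3)\sqrt{\frac{2\log(2/\delta)}{N}}.
\end{equation}
\end{proposition}

To recover the original form, take any $\eps>0$ and
$k=\lceil(1-\gamma)^{-1}\log(1+\kappa/\eps)\rceil$. Then
$\kappa\gamma^k\le\kappa e^{-(1-\gamma)k}\le\eps$. In the range where the asymptotic
notation applies, say $\eps,\delta\le1/2$, we have $k=\Theta(\log(1/\eps))$ and
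\[
\ell_\Dcal(\hat h)-\inf_{h\in\Hcal}\ell_\Dcal(h)\le
\eps+\frac{O\bigl(\log(1/\eps)\sqrt{\log(1/\delta)}\bigr)}{\sqrt N}.
\]
The implied constants depend only on $c$, $\gamma$ and $R$.

The proof has three steps. We truncate the LDS predictor, we bound the mean of
independent vectors, and we apply that bound to the second moments of the data.

\begin{proposition}[Truncating an LDS predictor]
\label{prop:trunc}
For every $h_\Theta\in\Hcal$ and $k\ge1$ there is a matrix $M_\Theta$ with
$\norm{M_\Theta}_F\le K+\sqrt m$ and
$\ell_\Dcal(f_{M_\Theta})\le\ell_\Dcal(h_\Theta)+\kappa\gamma^k$.
\end{proposition}

\begin{proof}
Collect terms to write $h_\Theta(X)=y_{T-1}+\sum_{i\ge0}P_ix_{T-i}$, where
\[
P_0=CB+D,\qquad P_1=C(A-I)B-D,\qquad P_i=CA^{i-1}(A-I)B\quad(i\ge2).
\]
The operator norms of $A$ and $A-I$ are at most $\gamma$ and $1$. Hence
$\norm{CA^{i-1}(A-I)B}_F\le c^2\gamma^{i-1}$ for $i\ge1$, which gives
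\[
\sum_{i\ge0}\norm{P_i}_F\le K,\qquad \sum_{i>k}\norm{P_i}_F\le K\gamma^k .
\]
Take $M_\Theta=[\,P_k\ \cdots\ P_0\ \ I_m\,]$, so that
$\norm{M_\Theta}_F\le K+\sqrt m$. The residuals $r=M_\Theta\tilde X-Y$ and
$r'=h_\Theta(X)-Y$ have norm at most $c(K+2)$, and $\norm{r-r'}\le cK\gamma^k$.
Therefore $\norm{r}^2-\norm{r'}^2=\ip{r-r'}{r+r'}\le\kappa\gamma^k$. Now take
expectations.
\end{proof}

\begin{lemma}[Concentration of a vector mean]
\label{lem:conc}
Let $V_1,\dots,V_N$ be independent mean-zero vectors in a Euclidean space with
$\norm{V_j}\le b$. With probability at least $1-\delta$,
\[
\Bigl\lVert\frac1N\sum_{j=1}^NV_j\Bigr\rVert\le b\sqrt{\frac{2\log(2/\delta)}{N}} .
\]
\end{lemma}

\begin{proof}
Rescale so that $b=1$, and let $\lambda=\sqrt{2\log(2/\delta)/N}$. For a fixed vector
$s$ of norm $a$,
\[
\norm{s+\lambda V_j}^2\le U:=a^2+\lambda^2+2\lambda\ip{s}{V_j}.
\]
The variable $U$ lies in the interval $[(a-\lambda)^2,(a+\lambda)^2]$, and its mean is
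the midpoint. The function $\cosh\sqrt u=\sum_{p\ge0}u^p/(2p)!$ is increasing and convex
on $[0,\infty)$. Bounding it by its chord over this interval gives
\[
\E\cosh\norm{s+\lambda V_j}\le\E\cosh\sqrt U
\le\frac{\cosh(a-\lambda)+\cosh(a+\lambda)}2=\cosh\norm{s}\,\cosh\lambda .
\]
For $j=N,\dots,1$ in turn, condition on $V_1,\dots,V_{j-1}$ and apply this with
$s=\lambda(V_1+\dots+V_{j-1})$. We obtain
$\E\cosh(\lambda\norm{\sum_jV_j})\le(\cosh\lambda)^N\le e^{N\lambda^2/2}$, where the
last step uses $(2p)!\ge2^pp!$. By Markov's inequality,
\[
\Pr\Bigl(\bigl\lVert{\textstyle\sum_j}V_j\bigr\rVert\ge N\lambda\Bigr)
\le\frac{e^{N\lambda^2/2}}{\cosh(N\lambda^2)}\le2e^{-N\lambda^2/2}=\delta. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $Z=[\tilde X;Y]$, let $Z_j$ be its value on the $j$-th example, and put
\[
\Delta=\frac1N\sum_{j=1}^N\bigl(\E[ZZ^\top]-Z_jZ_j^\top\bigr).
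\]
For $f_M\in\hat\Hcal$ let $W=[\,M\ \ {-I_m}\,]$. The loss of $f_M$ on an example is
$\norm{WZ}^2=\ip{W^\top W}{ZZ^\top}$, and
$\norm{W^\top W}_F\le\norm{W}_F^2\le R^2+m\le2R^2$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:unif}
|\ell_\Dcal(f_M)-\ell_S(f_M)|=|\ip{W^\top W}{\Delta}|\le2R^2\norm{\Delta}_F
\qquad\text{for all }f_M\in\hat\Hcal .
\end{equation}
Let $h_\Theta\in\Hcal$. By Proposition~\ref{prop:trunc}, $f_{M_\Theta}$ belongs to
$\hat\Hcal$, so $\ell_S(\hat h)\le\ell_S(f_{M_\Theta})$. Applying \eqref{eq:unif} to
both predictors gives
\[
\ell_\Dcal(\hat h)\le\ell_\Dcal(f_{M_\Theta})+4R^2\norm{\Delta}_F
\le\ell_\Dcal(h_\Theta)+\kappa\gamma^k+4R^2\norm{\Delta}_F .
\]
Finally, $Z$ has $k+3$ blocks of norm at most $c$, so
$\norm{ZZ^\top}_F=\norm{Z}^2\le(k+3)c^2$. Lemma~\ref{lem:conc} therefore applies to
$\Delta$ with $b=2(k+3)c^2$. Its event depends on neither $\hat h$ nor $\Theta$, and on
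that event the infimum over $\Theta$ gives \eqref{eq:main}.
\end{proof}

\subsection{Discussion}

{\bf The Radius.} We used the bound on $R$ only to ensure that
$\norm{M_\Theta}_F\le R$ and $m\le R^2$. The first condition implies the second, because
$M_\Theta$ contains the block $I_m$. Hence \eqref{eq:main} holds for every radius at
which the truncated predictors are feasible, which is what \citet{das2023} assume.

The theorem is false for $R<\sqrt m$. Let $x_t=0$ and $y_t=ce_J$ for all $t\ge1$, where
$e_J$ is a uniformly random standard basis vector of $\reals^m$ and $T\ge2$. Every LDS
predictor then has zero loss. If $Q$ denotes the last $m\times m$ block of $M$, every
$f_M\in\hat\Hcal$ has
\[
\ell_\Dcal(f_M)=\frac{c^2}{m}\norm{Q-I_m}_F^2\ge c^2\Bigl(1-\frac R{\sqrt m}\Bigr)^2>0,
\]
whatever $k$ and $N$ are. So the $O(1)$ radius in the original statement has to absorb
$\sqrt m$. No dimension enters \eqref{eq:main} in any other way.

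\smallskip\noindent
{\bf Comparison of Proofs.} Table~\ref{tab:compare} lists what each argument needs once
its citations are unfolded. The approximation step is shared. The saving is in the
statistical step, where \eqref{eq:unif} removes the supremum over predictors before any
probability is used. The remaining random quantity is a sample mean, and
Lemma~\ref{lem:conc} treats it with the same steps as the scalar Hoeffding inequality.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\toprule
Task & Rademacher argument & This note\\
\midrule
Approximation & Geometric series & Geometric series\\
Uniformity over $\hat\Hcal$ & Symmetrization, complexity of the ball & Cauchy--Schwarz\\
Handling the loss & Vector contraction \citep{maurer2016}
  & $\norm{WZ}^2=\ip{W^\top W}{ZZ^\top}$\\
High probability & Bounded differences inequality & Chord bound, Markov\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
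\label{tab:compare}
\end{table}

\section{Conclusion}

We proved the LDS generalization bound of \citet{das2023} using a geometric series, one
identity for the squared loss and one convexity inequality. The identity is specific to
linear predictors under squared loss. For other losses, or for the non-linear TiDE
architecture, general tools such as Rademacher complexity remain the natural approach.

\end{document}
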